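\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb R}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\dels}{\partial^\sharp}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
{\large\sc Pathwise upper semismoothness characterizes\\
the subdifferential determination property}
\medskip\\
Claude. Autonomous unpublished manuscript
\end{center}

\medbreak\noindent
\textbf{Abstract.}
We call a lower semicontinuous function on a Banach space pathwise upper
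semismooth if the points of its domain can be approximately joined by
polygonal paths along which the total failure of upper semismoothness is
arbitrarily small. We prove that this condition is necessary and sufficient
for the function to be determined up to a constant, among all lower
semicontinuous functions, by inclusion of subdifferentials, for every
subdifferential in a class containing the usual ones.
A variant with small jumps characterizes determination among continuous
perturbations. In separable spaces, but not in general, the variant also
characterizes determination by equality of subdifferentials.
For continuous directionally Lipschitz functions the conditions are already
necessary for the Clarke subdifferential alone, and on the real line we
describe all continuous functions determined by their Clarke subdifferential.

\section{Introduction}

Borwein, Moors and Wang \cite{BMW01} list among the outcomes of their Baire
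category study of subdifferentials that
{\small
\begin{quote}
for locally Lipschitz functions defined on separable spaces the notions of
strong and weak integrability coincide.
\end{quote}}
\noindent
Strong integrability of $g$ on an open set $\Omega$ is the implication
\begin{equation}\label{det}
\del f(x)\subset\del g(x)\ \text{ for all }x\in\Omega
\quad\Longrightarrow\quad f=g+\mathrm{const}\ \text{ on }\Omega,
\end{equation}
and weak integrability is the same implication with equality in place of
inclusion. Both fail for some Lipschitz functions and the Clarke
subdifferential $\del_C$ (Rockafellar \cite{Roc82}). One would like to know
exactly for which functions they hold.

Many sufficient conditions are known. They include convexity (Moreau
\cite{Mor65}, Rockafellar \cite{Roc70}), essential smoothness (Borwein--Moors
\cite{BM97,BM98}), and directional stability and essential directional
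smoothness (Thibault--Zagrodny \cite{TZ05,TZ10}).
Lassonde \cite[Theorem 10]{Las17} obtained the conclusion of \eqref{det} on
$\Omega\cap\dom f$ when $\Omega$ is convex, $f$ and $g$ are continuous along
segments, and $g$ is upper semismooth, with a finiteness condition, at all but
countably many points of each segment. In \cite{Las18} he allowed exceptional
sets of measure zero, provided that both functions are generalized absolutely
continuous (ACG) along segments. When $f$ is an arbitrary lower
semicontinuous function, \cite{Las18} requires $g$ to be strictly upper
semismooth everywhere. That paper also surveys the earlier literature.
We know of no necessary and sufficient condition beyond the locally
Lipschitz case.

In this paper we give such conditions. We attach to a segment a number, its
\emph{defect}, which measures how far $g$ is from being upper semismooth along
it. The Banach space, the open set $\Omega$ and the lower semicontinuous
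function $g$ are arbitrary.
\begin{itemize}
\item Implication \eqref{det} holds for all subdifferentials and all lower
semicontinuous $f$ if and only if points can be approximately joined by
paths of small defect (Theorem \ref{main}).
\item It holds for all subdifferentials and all $f$ with $f-g$ continuous if
and only if the same is true of paths with small jumps. In separable spaces
inclusion may be replaced here by equality (Theorem \ref{maincont}).
This extends the result quoted above to non-Lipschitz functions.
Separability cannot be removed, even for locally Lipschitz functions
(Example \ref{nonsep}).
\item In the theorem of \cite{Las17}, the countable exceptional set may be
replaced by a null set, with a restriction only where $g$ has unbounded
slopes (Theorem \ref{radial}). On the real line the resulting condition is
also necessary (Theorem \ref{line}).
\end{itemize}
Our criteria apply to functions that are differentiable nowhere in a
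half-plane, and to functions that are upper semismooth at almost no point of
any line (Examples \ref{ex1} and \ref{ex2}).

Our class of subdifferentials is somewhat larger than that of \cite{Las17}.
Its top element is the largest operator obeying the duality formula of
\cite{Las16}, instead of $\del_C$. This strengthens the sufficiency
statements, and it is what yields necessity for \emph{every} lower
semicontinuous $g$. For $\del_C$ alone we prove necessity for continuous
directionally Lipschitz functions and for all continuous functions of one
variable. Some such restriction is needed (Remark \ref{limits}).

The proofs of necessity build a competitor $f$ as an infimum over paths.
This idea goes back to Rockafellar's integration of cyclically monotone
operators. Borwein, Moors and Shao \cite{BMS99} used line integrals along
polygonal paths to recognize Clarke subdifferentials, and the locally
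Lipschitz case of Theorem \ref{main} is close to their work and to
\cite{BMW01}. Here subgradients are unbounded and most segments may be
unusable. We deal with this by moving along the affine vector fields implicit
in Lassonde's definition. The treatment of jumps adapts the descriptions of
generalized recurrence by Fathi--Pageault \cite{FP15} and Wiseman
\cite{Wis18}.

Section \ref{secmv} contains two mean value inequalities, and Section
\ref{secsub} the facts we need on subderivatives and subdifferentials.
Pathwise upper semismooth functions are introduced in Section \ref{secpath}.
The main theorems are proved in Section \ref{secdet}.

\section{Mean value inequalities with Dini subderivatives}\label{secmv}

In this section $\psi:[0,1]\to\xR$ is lower semicontinuous (lsc) and finite
at $0$. For $t$ in $T:=\{t\in[0,1[\ :\psi(t)<+\infty\}$ we write
$D_+\psi(t):=\liminf_{s\searrow0}(\psi(t+s)-\psi(t))/s$.
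Null sets are those of Lebesgue measure zero.

\begin{proposition}[Mean value inequality: integral version]\label{mv1}
Let $p:[0,1]\to[-\infty,+\infty[$ be upper semicontinuous, with
$D_+\psi\le p$ on $T$. Then $p$ is integrable and
$\psi(1)\le\psi(0)+\int_0^1p$.
\end{proposition}

\begin{proof}
Take continuous functions $q_n>p$ decreasing to $p$. The lsc function
$t\mapsto\psi(t)-\int_0^tq_n$ has a negative lower Dini derivative on $T$,
so it attains its minimum at $1$. Thus $\psi(1)\le\psi(0)+\int_0^1q_n$, and
monotone convergence gives the result.
\end{proof}

The second inequality is a variant of a lemma of Zygmund, see \cite{Sak37}.

\begin{proposition}[Mean value inequality: null image version]\label{mv2}
Assume that $\psi(t)=\liminf_{s\searrow t}\psi(s)$ for all $t\in T$, and let
$P:=\{t\in T:D_+\psi(t)>0\}$. If $\psi(P)$ is null, then $\psi(1)\le\psi(0)$.
\end{proposition}

\begin{proof}
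For $c\ge\psi(0)$ let $\tau(c):=\max\{t:\psi(t)\le c\}$. The function $\tau$
is bounded and nondecreasing. Let $\psi(0)<c<\psi(1)$. Then $\tau(c)\in T$
and $\psi>c$ on $]\tau(c),1]$, so $\psi(\tau(c))=c$ by assumption.

For almost every such $c$ the function $\tau$ has a finite derivative at $c$.
There is then $M>0$ with $\tau(c')-\tau(c)\le M(c'-c)$ for all $c'>c$.
If $s>\tau(c)$ and $\psi(s)$ is finite, we get
\[
s-\tau(c)\le\tau(\psi(s))-\tau(c)\le M(\psi(s)-c).
\]
Hence $\tau(c)\in P$ and $c\in\psi(P)$. The interval $]\psi(0),\psi(1)[$ is
therefore null, hence empty.
\end{proof}

\section{Regularized subderivatives and subdifferentials}\label{secsub}

Throughout, $X$ is a real Banach space, $\Omega\subset X$ is open, and
$f,g:X\to\xR$ are proper and lsc. For $x\in\dom f$ and $u\in X$, we denote by
$f^r(x;u)$ and $f^r_+(x;u)$ the lower and upper limits of
$(f(x+tu)-f(x))/t$ as $t\searrow0$. Writing $z\to_fx$ for
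$(z,f(z))\to(x,f(x))$, we put
\begin{align*}
f^0(x;u)&:=\limsup_{z\to_fx,\ t\searrow0}\frac{f(z+tu)-f(z)}t,\\
f^\uparrow(x;u)&:=\sup_{\eta>0}\ \limsup_{z\to_fx,\ t\searrow0}\
\inf_{\|u'-u\|\le\eta}\frac{f(z+tu')-f(z)}t .
\end{align*}
We also use the two regularizations of \cite{Las17,Las18}:
\begin{align*}
f^\natural(x;u)&:=\inf_{\alpha\ge0}\limsup_{z\to_ux}f^r(z;u+\alpha(x-z)),\\
f^\sharp(x;u)&:=\inf_{\alpha\ge0}\limsup_{z\to x}f^r(z;u+\alpha(x-z)).
\end{align*}
Here $z\in\dom f$. The first upper limit is taken over the shrinking open
drops $\{x+tu':0<t<\eps,\ \|u'-u\|<\eps\}$. The second is taken over balls
around $x$, centre included. Thus $f^r\le f^\sharp$ and
$f^\natural\le f^\sharp$, and $f^\sharp(x;su)=sf^\sharp(x;u)$ for $s>0$.
The function $f$ is \emph{upper semismooth} at $x$ in the direction $u$ if
$f^\natural(x;u)\le f^r(x;u)$, and \emph{strictly} so if
$f^\sharp(x;u)=f^r(x;u)$.

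A \emph{radial field} is a map $v(z)=w-\alpha z$ with $w\in X$ and
$\alpha\ge0$. It satisfies
\begin{equation}\label{field}
v(z')=v(z)+\alpha(z-z'),\qquad v(z+sv(z))=(1-\alpha s)v(z).
\end{equation}
We put $\theta(t):=\int_0^t(1-\alpha s)^{-1}ds$ for $\alpha t<1$, so that
$\theta(t)/t\to1$ as $t\searrow0$. For $V$ open and $\lambda\in\R$, consider
the bound
\begin{equation}\label{R}
f^r(z;v(z))\le\lambda\quad\text{for all }z\in V\cap\dom f.
\end{equation}
The definitions give the following fact, which we use repeatedly.
\emph{If $f^\sharp(x;u)<\lambda$, then \eqref{R} holds for a radial field with
$v(x)=u$ and every small open ball $V$ around $x$.}
If $f^\natural(x;u)<\lambda$, the same is true with a drop in place of the
ball.

\begin{proposition}[Bounds along radial fields]\label{flow}
Assume \eqref{R} and let $z\in V\cap\dom f$. Then:

{\rm(a)} $f^\sharp(z;v(z))\le\lambda$;

{\rm(b)} $f(z+tv(z))\le f(z)+\lambda\theta(t)$ whenever $t>0$, $\alpha t<1$
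and $[z,z+tv(z)]\subset V$.
\end{proposition}

\begin{proof}
The first identity in \eqref{field} gives
$f^\sharp(z;v(z))\le\limsup_{z'\to z}f^r(z';v(z'))\le\lambda$.
By the second, $\psi(s):=f(z+sv(z))$ satisfies
$D_+\psi(s)\le\lambda/(1-\alpha s)$ at each $s\in[0,t[$ where it is finite.
Now (b) follows from Proposition \ref{mv1}.
\end{proof}

Since $v(z)\to v(x)$ as $z\to x$, part (b) gives the known inequalities
\begin{equation}\label{order}
f^r\le f^r_+\le f^\sharp,\qquad f^\uparrow\le f^\sharp .
\end{equation}
If $f$ is continuous at $x$ relative to $\dom f$, the choice $\alpha=0$ gives
$f^\sharp(x;\cdot)\le f^0(x;\cdot)$. For locally Lipschitz $f$ we have
$f^\uparrow=f^0$, and so $f^\sharp=f^0$. Let
\[
\del_Cf(x):=\{x^*\in X^*:x^*\le f^\uparrow(x;\cdot)\},\qquad
\dels f(x):=\{x^*\in X^*:x^*\le f^\sharp(x;\cdot)\},
\]
both sets being empty when $x\notin\dom f$. By \eqref{order},
$\del_Cf\subset\dels f$.

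\begin{defn}\label{defsub}
A \emph{subdifferential} is an operator $\del$ assigning to each $f$ a map
$\del f:X\rightrightarrows X^*$ such that:

(S1) $\del f\subset\dels f$;

(S2) for all $x\in\dom f$ and $u\in X$, there are $x_n\to_fx$ and
$x_n^*\in\del f(x_n)$ with
$f^r(x;u)\le\liminf_n\la x_n^*,u\ra$ and $\limsup_n\la x_n^*,x_n-x\ra\le0$.
\end{defn}

The subdifferentials of \cite{Las17} are contained in $\del_C$, and they
satisfy (S2) by a theorem of Jules and Lassonde \cite[Theorem 2.1]{JL14},
stated in this form in \cite[Theorem 2]{Las16}. So they all fall under
Definition \ref{defsub}. This includes the Clarke, Michel--Penot and Ioffe
subdifferentials in any Banach space, and the Fr\'echet and limiting ones in
Asplund spaces. The operator $\dels$ is a subdifferential too, because it
contains $\del_C$. On convex functions it is the subdifferential of convex
analysis, since $f^\sharp=f^r$ for them \cite[Proposition 4]{Las16}.

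The duality formula of \cite{Las16} extends to this class, with the same
argument.

\begin{proposition}[Duality]\label{dual}
For any subdifferential $\del$, the bound \eqref{R} holds if and only if
$\la z^*,v(z)\ra\le\lambda$ for all $z\in V$ and $z^*\in\del f(z)$.
\end{proposition}

\begin{proof}
Necessity follows from Proposition \ref{flow}(a) and (S1). For sufficiency,
apply (S2) at $z\in V\cap\dom f$ with $u=v(z)$, and note that
$\la x_n^*,v(z)\ra=\la x_n^*,v(x_n)\ra+\alpha\la x_n^*,x_n-z\ra$.
\end{proof}

Any operator for which this equivalence holds satisfies (S1). Hence $\dels$
is the largest such operator.

\begin{proposition}[Comparison of subderivatives]\label{comp}
Each of the following conditions implies that
$f^\sharp(x;\cdot)\le g^\sharp(x;\cdot)$ for all
$x\in\Omega\cap\dom f\cap\dom g$:

{\rm(a)} $\del f\subset\del g$ on $\Omega$ for some subdifferential $\del$;

{\rm(b)} $\Omega\cap\dom f\subset\dom g$ and $f^r\le g^\sharp$ on
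$(\Omega\cap\dom f)\times X$.
\end{proposition}

\begin{proof}
Let $g^\sharp(x;u)<\lambda$. Then $g$ satisfies \eqref{R} on a ball
$V\subset\Omega$ around $x$, with $v(x)=u$. So does $f$, by Proposition
\ref{dual} in case (a) and by Proposition \ref{flow}(a) in case (b).
Hence $f^\sharp(x;u)\le\lambda$.
\end{proof}

\begin{proposition}[Regularized subderivatives along a segment]\label{seg}
Let $u\ne0$ and $x_t:=a+tu\in\dom g$ for $t\in[0,1]$. Then
$t\mapsto g^\sharp(x_t;u)$ is upper semicontinuous, and
$g^\natural(x_t;u)=g^\sharp(x_t;u)$ for all but countably many $t$.
\end{proposition}

\begin{proof}
If $g^\sharp(x_t;u)<\lambda$, Proposition \ref{flow}(a) and \eqref{field} give
$\alpha\ge0$ such that
\[
(1-\alpha(s-t))\,g^\sharp(x_s;u)\le\lambda
\]
for all $s$ near $t$. This proves upper semicontinuity. If only
$g^\natural(x_t;u)<\lambda$, the same inequality holds for $s>t$ near $t$,
because $x_s$ then lies in the drop. For rational $q$, let
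$A_q:=\{t<1:g^\natural(x_t;u)<q<g^\sharp(x_t;u)\}$. Taking $\lambda<q$ above,
we see that each point of $A_q$ is the left endpoint of an open interval
disjoint from $A_q$. So each $A_q$ is countable.
\end{proof}

Recall that $f$ is \emph{directionally Lipschitz} at $x$ if, for some $u$,
the quotient $(f(z+tu')-f(z))/t$ stays bounded above as $z\to_fx$, $u'\to u$
and $t\searrow0$.

\begin{proposition}[Coincidence with the Clarke subdifferential]\label{clarke}
Let $f$ be continuous at $x\in\dom f$ relative to $\dom f$. Then $f$ is
directionally Lipschitz at $x$ if and only if $f^\sharp$ is bounded above on
$(V\cap\dom f)\times U$, for some neighbourhood $V$ of $x$ and some nonempty
open set $U$. In that case $\del_Cf(x)=\dels f(x)$.
\end{proposition}

\begin{proof}
The equivalence follows from Proposition \ref{flow} applied to constant
fields: use (a) for necessity and (b) for sufficiency.

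Let $f$ be directionally Lipschitz at $x$, and let
$K:=\{u:f^\uparrow(x;u)<+\infty\}$. By \cite[Theorems 2 and 3]{Roc80},
$f^\uparrow(x;\cdot)$ is sublinear, $\operatorname{int}K\ne\emptyset$, and
$f^\uparrow(x;\cdot)=f^0(x;\cdot)$ on $\operatorname{int}K$.
Let $x^*\in\dels f(x)$. Since $f^\sharp(x;\cdot)\le f^0(x;\cdot)$, we have
$x^*\le f^\uparrow(x;\cdot)$ on $\operatorname{int}K$. For $u\in K$,
$u_0\in\operatorname{int}K$ and $s>0$, it follows that
$\la x^*,u+su_0\ra\le f^\uparrow(x;u)+sf^\uparrow(x;u_0)$.
Letting $s\searrow0$ gives $x^*\in\del_Cf(x)$.
\end{proof}

\section{Pathwise upper semismooth functions}\label{secpath}

From now on $g$ is fixed and $D:=\Omega\cap\dom g$ is nonempty.
An oriented segment $[a,b]\subset D$, $a\ne b$, is \emph{admissible} if
$g^\sharp(z;b-a)<+\infty$ for all $z\in[a,b]$. With $u:=b-a$ and $x_t:=a+tu$,
its \emph{defect} is
\[
\Delta(a,b):=\int_0^1g^\sharp(x_t;u)\,dt-\bigl(g(b)-g(a)\bigr).
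\]
By Propositions \ref{seg} and \ref{mv1}, the defect is finite and
nonnegative. It is additive under subdivision. If $g$ is absolutely continuous
on the segment, then
\[
\Delta(a,b)=\int_0^1\bigl(g^\sharp(x_t;u)-g^r(x_t;u)\bigr)dt .
\]
In that case, by Proposition \ref{seg}, the defect vanishes exactly when $g$
is upper semismooth in the direction $u$ at almost every $x_t$.

A \emph{path} from $x$ to $y$ is a sequence $x=a_0,\dots,a_m=y$ in $D$,
$m\ge0$, whose steps $[a_{i-1},a_i]$ are admissible. Its defect is the sum of
the defects of its steps. We let $\delta(x,y)\in[0,+\infty]$ be the infimum of
the defects of the paths from $x$ to $y$.

\begin{defn}
The function $g$ is \emph{pathwise upper semismooth} on $\Omega$ if, for all
$x,y\in D$, there are $y_n\to_gy$ with $\delta(x,y_n)\to0$.
\end{defn}

A \emph{chain} is defined like a path, except that some steps are declared to
be \emph{jumps}. A jump may join any two points of $D$ and adds nothing to
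the defect. Given a sequence $(\mathcal U_n)_{n\ge1}$ of open covers of the
metric space $D$, a chain is \emph{fine} if its jumps can be given distinct
labels $n$ so that both ends of the jump labelled $n$ lie in one member of
$\mathcal U_n$.

\begin{defn}
The function $g$ is \emph{nearly pathwise upper semismooth} on $\Omega$ if,
for all $x,y\in D$, $\eps>0$ and $(\mathcal U_n)$, there is a fine chain from
$x$ to $y$ of defect less than $\eps$.
\end{defn}

The jumps play the part of the countable exceptional set of \cite{Las17}.
Both definitions involve only $g$ and its radial subderivative. The first
implies the second, by a final jump from $y_n$ to $y$.

\begin{proposition}[Examples of pathwise upper semismooth functions]\label{ex}
Call a segment $[a,b]\subset D$ good if $g$ is upper semismooth in the
direction $b-a$ at almost all of its points. Then $g$ is pathwise upper
semismooth on $\Omega$ in each of the following cases:

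{\rm(a)} $D$ is convex and, for all distinct $a,b\in D$, the segment $[a,b]$
is good and $g^\sharp(a;b-a)<+\infty$;

{\rm(b)} $\Omega$ is connected, $g$ is locally Lipschitz on $\Omega$, and
every segment in $\Omega$ is a limit of good segments, in the sense of
convergence of the ordered endpoints.
\end{proposition}

\begin{proof}
(a) Fix $a\ne b$ in $D$. By homogeneity, $g^\sharp(x_t;u)<+\infty$ for $t<1$
and $g^\sharp(x_t;-u)<+\infty$ for $t>0$. By \eqref{order} and lower
semicontinuity, $t\mapsto g(x_t)$ is continuous on $[0,1]$. By Propositions
\ref{seg} and \ref{mv1}, used in both directions, it is locally Lipschitz on
$]0,1[$. Hence $\Delta(x_s,x_t)=0$ for $0<s<t<1$. Letting $s\searrow0$ gives
$\Delta(a,x_t)=0$, and $x_t\to_gb$ as $t\nearrow1$.

(b) In an open ball of $\Omega$ where $g$ is $L$-Lipschitz, all segments are
admissible and $\Delta(a,b)\le2L\|b-a\|$. The paths $a,a',b',b$, with
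$[a',b']$ good and close to $[a,b]$, show that $\delta$ vanishes on the ball.
By the triangle inequality and connectedness, $\delta=0$ on
$\Omega\times\Omega$.
\end{proof}

Case (a) contains the convex functions. It also contains the class shown in
\cite[Theorem 4.2(1)]{Las18} to be determined among all lsc functions, where
$g^\sharp(a;b-a)=g^r(a;b-a)<+\infty$ is required for all $a,b$.
Case (b) contains the essentially smooth functions of Borwein and Moors, by
\cite[Proposition 5.3]{Las18}. In the next two examples $\Omega=X=\R^2$, with
coordinates $(\xi_1,\xi_2)$.

\begin{example}\label{ex1}
Let $W:\R\to\R$ be continuous and nowhere differentiable, and let
$g:=\max\{\xi_2,0\}\,W(\xi_1)$. For vertical $u$, the function $g^r(\cdot;u)$
is locally bounded, and it is continuous off the axis $\xi_2=0$. So vertical
segments are admissible with zero defect. The same holds for all segments in
$\{\xi_2<0\}$. Hence $\delta=0$ and $g$ is pathwise upper semismooth.
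Yet $g$ is nowhere differentiable along each nonvertical segment in
$\{\xi_2>0\}$, so it is not ACG there.
\end{example}

\begin{example}\label{ex2}
Take disjoint measurable sets $A_n\subset\R$, each meeting every interval in
positive measure. Let $\phi$ be an indefinite integral of
$\sum_n(-1)^n(1-1/n)1_{A_n}$. Then $|\phi'|<1$ almost everywhere, while
$\phi^0(\cdot;\pm1)=1$ everywhere. Put
\[
p:=\xi_2-\xi_1^2,\qquad q:=\xi_1^2+\xi_2^2,\qquad g:=p\cdot(\phi\circ q).
\]
The function $g$ is locally Lipschitz, and splitting the increment of the
product gives
\[
g^\sharp(z;u)=g^0(z;u)=\phi(q(z))\,p'(z)u+|p(z)|\,|q'(z)u|.
\]
On a line of direction $u$, the last term vanishes at only finitely many
points. Almost everywhere on the line,
$g^r(z;u)=\phi(q(z))\,p'(z)u+\phi'(q(z))\,p(z)\,q'(z)u$.
By Proposition \ref{seg}, \emph{on every line, $g$ fails to be upper
semismooth in the direction of the line at almost every point}.

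On the other hand, these formulas bound the defect of a path by
$2\int|p|\,|dq|$, taken along the path. This integral vanishes on the parabola
$p=0$ and on the circles $q=\mathrm{const}$, each of which meets the parabola.
Polygons inscribed in such arcs show that $\delta=0$. So $g$ is pathwise upper
semismooth. (That a determined Lipschitz function need not be essentially
smooth was already known, see \cite{BM97}.)
\end{example}

A function $h:D\to\xR$ is \emph{dominated} if $h(b)\le h(a)+\Delta(a,b)$ for
every admissible segment $[a,b]$. If $h\ge0$, we extend $g+h$ by $+\infty$ to
$\Omega\setminus D$. We then define $g_h$ to be the lsc hull of $g+h$ on
$\Omega$, and $g_h:=g$ outside $\Omega$. Since $g_h\ge g$, the function $g_h$
is lsc on $X$. If $h$ is lsc on $D$, then $g_h=g+h$ on $\Omega$.

\begin{proposition}[Dominated functions and subdifferential inclusions]
\label{dom}
\leavevmode

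{\rm(a)} Let $\del f\subset\del g$ on $\Omega$. Then $f-g$ is dominated.
Moreover, if $c\in\R$ and $f-g\ge c$ on $\Omega\cap\dom\del f$, then
$f\ge g+c$ on $\Omega$.

{\rm(b)} Let $h\ge0$ be dominated and not identically $+\infty$. Then
$g_h^\sharp\le g^\sharp$ on $(\Omega\cap\dom g_h)\times X$. In particular,
$\dels g_h\subset\dels g$ on $\Omega$.
\end{proposition}

\begin{proof}
(a) Let $[a,b]$ be admissible with $f(a)<+\infty$. By Proposition
\ref{comp}(a), $f^r(x_t;u)\le g^\sharp(x_t;u)$ wherever $f(x_t)$ is finite.
Propositions \ref{seg} and \ref{mv1} give
$f(b)\le f(a)+g(b)-g(a)+\Delta(a,b)$. For the second claim, let
$x\in\Omega\cap\dom f$. By (S2) there are $x_n\to_fx$ in
$\Omega\cap\dom\del f$, which is a subset of $D$. Then
$g(x)\le\liminf_ng(x_n)\le f(x)-c$.

(b) By Proposition \ref{comp}(b), it suffices to prove
$g_h^r(y;u)\le g^\sharp(y;u)$ for $y\in\Omega\cap\dom g_h$. This is trivial
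for $u=0$. Let $u\ne0$ and $g^\sharp(y;u)<\lambda$. Then $g$ satisfies
\eqref{R} on a ball $V\subset\Omega$ around $y$, with $v(y)=u$.
Fix $t>0$ with $\alpha t<1$ and $y+tu\in V$.

Choose $z_n\to y$ in $D$ with $(g+h)(z_n)\to g_h(y)$, and put
$z_n':=z_n+tv(z_n)$. Then $z'_n\to y+tu$. For large $n$, the segment
$[z_n,z_n']$ is nondegenerate and lies in $V$. By Proposition \ref{flow}(b) it
lies in $D$. By Proposition \ref{flow}(a) and \eqref{field},
\[
g^\sharp(z_n+sv(z_n);v(z_n))\le\frac{\lambda}{1-\alpha s}
\qquad(0\le s\le t).
\]
So the segment is admissible, and
$g(z_n')+\Delta(z_n,z_n')\le g(z_n)+\lambda\theta(t)$. Since $h$ is dominated,
\[
(g+h)(z_n')\le(g+h)(z_n)+\lambda\theta(t).
\]
In the limit, $g_h(y+tu)\le g_h(y)+\lambda\theta(t)$. Letting $t\searrow0$
gives $g_h^r(y;u)\le\lambda$.
\end{proof}

In separable spaces the inclusion can be turned into an equality.

\begin{proposition}[From inclusion to equality]\label{flat}
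Let $X$ be separable and $Q\subset D$ be countable. Suppose there is a
nonconstant continuous dominated function $h:D\to[0,+\infty[$. Then there is
a function $k$ with the same properties which is constant near each point of
$Q$ and satisfies $g_k^\sharp=g^\sharp$ on $D\times X$.
\end{proposition}

\begin{proof}
For each integer $m$, the set
$\Gamma_m:=\{(z,z^*):z\in D,\ z^*\in\dels g(z),\ \|z^*\|\le m\}$
is separable and metrizable in the norm $\times$ weak$^*$ topology. Choose a
countable dense subset $\Gamma_m'$ of it. Enlarge $Q$ by the first components
of all pairs in $\bigcup_m\Gamma'_m$.

If $h(D)$ is not an interval, choose $c\notin h(D)$ between two values of $h$,
and let $k:=1_{\{h>c\}}$. This function is nonconstant and locally constant
on $D$. It is therefore constant on segments in $D$, hence dominated.

If $h(D)$ is an interval, choose a compact set $K\subset h(D)\setminus h(Q)$
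of positive measure. Let $\kappa(s)$ be the measure of $K\cap{]-\infty,s]}$,
and put $k:=\kappa\circ h$. Then $k$ is continuous, nonconstant, and constant
near each point of $Q$. It is dominated because $\kappa$ is nondecreasing and
$1$-Lipschitz and $\Delta\ge0$.

In both cases $f:=g_k$ satisfies $f^\sharp\le g^\sharp$ on $D\times X$, by
Proposition \ref{dom}(b). Conversely, let $x\in D$ and
$f^\sharp(x;u)<\lambda$. Then $f$ satisfies \eqref{R} on a ball
$V\subset\Omega$ around $x$, with $v(x)=u$. If $(z,z^*)\in\Gamma_m'$ and
$z\in V$, then $f=g+\mathrm{const}$ near $z$, so
\[
\la z^*,v(z)\ra\le g^\sharp(z;v(z))=f^\sharp(z;v(z))\le\lambda .
\]
The left-hand side is continuous on $\Gamma_m$. Hence
$\la z^*,v(z)\ra\le\lambda$ for all $z\in V$ and $z^*\in\dels g(z)$.
By Proposition \ref{dual}, $g$ satisfies \eqref{R}, and so
$g^\sharp(x;u)\le\lambda$.
\end{proof}

\section{Characterizations of subdifferential determination}\label{secdet}

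We first let $f$ be arbitrary.

\begin{theorem}[Determination among all lsc functions]\label{main}
Let $X$ be a Banach space, $\Omega\subset X$ be open, and $g:X\to\xR$ be lsc
with $D=\Omega\cap\dom g\ne\emptyset$. The following are equivalent:

{\rm(a)} $g$ is pathwise upper semismooth on $\Omega$;

{\rm(b)} \eqref{det} holds for every subdifferential $\del$ and every lsc $f$
with $\Omega\cap\dom f\ne\emptyset$.

\noindent
If $g$ is continuous on $D$ and directionally Lipschitz at each point of $D$,
the equivalence remains true with {\rm(b)} restricted to $\del=\del_C$.
\end{theorem}

\begin{proof}
For $x\in D$, the function $\delta(x,\cdot)$ is nonnegative and dominated, and
it vanishes at $x$. Put $G_x:=g_{\delta(x,\cdot)}$, so that $G_x\ge g$ and
$G_x(x)=g(x)$. Since $g$ is lsc and $\delta\ge0$, condition (a) says precisely
that $G_x=g$ for every $x\in D$.

(a)$\Rightarrow$(b). Let $\del f\subset\del g$ on $\Omega$. The set
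$\Omega\cap\dom\del f$ is contained in $D$, and it is nonempty by (S2).
Let $x$ belong to it. Summing the inequality of Proposition \ref{dom}(a) along
paths gives $f\le(f-g)(x)+g+\delta(x,\cdot)$ on $D$. As $f$ is lsc,
\begin{equation}\label{extremal}
f\le(f-g)(x)+G_x\quad\text{on }\Omega .
\end{equation}
By (a), $(f-g)(y)\le(f-g)(x)<+\infty$ for all $y\in D$. Since $x$ was
arbitrary, the second part of Proposition \ref{dom}(a) gives
$f\ge g+(f-g)(y)$ on $\Omega$, for every $y\in D$. Thus $f-g$ is constant on
$D$, and $f=+\infty$ on $\Omega\setminus D$.

(b)$\Rightarrow$(a). By Proposition \ref{dom}(b), $\dels G_x\subset\dels g$ on
$\Omega$. So $G_x=g+\mathrm{const}$ on $\Omega$, and the constant is zero.
Under the additional assumption, Proposition \ref{clarke} gives
$\del_CG_x\subset\dels G_x\subset\dels g=\del_Cg$ on $\Omega$, so only
$\del_C$ is needed.
\end{proof}

\begin{remark}\label{limits}
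(a) Written out,
\[
G_x(y)=g(x)+\liminf_{y'\to y}\ \inf\ \sum_i\int_0^1
g^\sharp\bigl(a_{i-1}+t(a_i-a_{i-1});a_i-a_{i-1}\bigr)\,dt,
\]
where the infimum is over all paths from $x$ to $y'$, and $y'=y$ is allowed.
By Proposition \ref{dual}, $g^\sharp$ can be computed from any subdifferential
of $g$. So $g$ is determined exactly when this integration formula recovers
it. In all cases, the argument for \eqref{extremal} shows that $G_x$ is the
largest lsc function $f$ on $\Omega$ with $f(x)=g(x)$ and
$\dels f\subset\dels g$.

(b) The assumption in the last sentence of the theorem cannot simply be
dropped. The Clarke subdifferential obeys the exact chain rule under smooth
changes of variables. By Example \ref{ex1}, the function
$\max\{\xi_2,0\}W(\xi_1-\xi_2^2)$ therefore satisfies (b) for $\del_C$.
But a function has bounded variation on each of its admissible segments, since
defects are nonnegative. So no admissible segment of this function meets
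$\{\xi_2>0\}$, and (a) fails. Nor do we claim to recover the results on primal
lower regular functions, whose domains may contain no segment; for these see
\cite{IKZ26}.
\end{remark}

We call an lsc function $f$ a \emph{continuous perturbation} of $g$ if $f-g$
is finite and continuous on $D$.

\begin{theorem}[Determination among continuous perturbations]\label{maincont}
Let $X$, $\Omega$ and $g$ be as in Theorem \ref{main}. The following are
equivalent:

{\rm(a)} $g$ is nearly pathwise upper semismooth on $\Omega$;

{\rm(b)} \eqref{det} holds for every subdifferential $\del$ and every
continuous perturbation $f$ of $g$.

\noindent If $X$ is separable, they are also equivalent to:

{\rm(c)} for every subdifferential $\del$, every continuous perturbation $f$
of $g$ with $\del f=\del g$ on $\Omega$ equals $g+\mathrm{const}$ on $\Omega$.

\noindent
If $g$ is continuous on $D$ and directionally Lipschitz at each point of $D$,
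these equivalences remain true with {\rm(b)} and {\rm(c)} restricted to
$\del=\del_C$.
\end{theorem}

\begin{proof}
\textit{First step: sufficiency.} Assume (a). Let $f$ be a continuous
perturbation with $\del f\subset\del g$ on $\Omega$. Then $h:=f-g$ is dominated
by Proposition \ref{dom}(a). Given $\eps>0$, let $\mathcal U_n$ consist of the
open subsets of $D$ on which $h$ oscillates by at most $\eps2^{-n}$. A fine
chain from $x$ to $y$ of defect less than $\eps$ gives $h(y)-h(x)\le2\eps$.
So $h$ is constant on $D$. The second part of Proposition \ref{dom}(a) gives
$f=+\infty$ on $\Omega\setminus D$. This proves (b), and (b) implies (c).

\smallbreak
\textit{Second step: a pseudometric.} Assume that (a) fails for some $x$, $y$,
$\eps$ and $(\mathcal U_n)$. For $z\in D$, let $r_n(z)$ be the supremum of the
$r\in{]0,1]}$ such that $D\cap B(z,r)$ lies in a member of $\mathcal U_n$.
The function $r_n$ is positive and $1$-Lipschitz. Put
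\[
\beta_{n,w}(z):=\frac{\min\{r_n(z),\|z-w\|\}}{r_n(z)},\qquad
\rho(z,z'):=\sup_{n\ge1}\ \sup_{w\in D}
\frac{|\beta_{n,w}(z)-\beta_{n,w}(z')|}{n}.
\]
For fixed $n$, the functions $\beta_{n,w}$ take values in $[0,1]$ and are
equicontinuous, since their numerators are $1$-Lipschitz and their denominator
does not depend on $w$. Hence $\rho$ is a continuous pseudometric on $D$.
If $\rho(z,z')<1/n$, the choice $w=z'$ gives $\|z-z'\|<r_n(z)$. In that case
$z$ and $z'$ lie in one member of $\mathcal U_n$.

\smallbreak
\textit{Third step: necessity.} Define the cost of a chain to be its defect
plus $\eps$ times the sum of the $\rho$-lengths of its jumps. Let $h(z)$ be
the infimum of the costs of the chains from $x$ to $z$. Then $h\ge0$ and
$h(x)=0$. Appending one step to a chain shows that $h$ is finite and
dominated, and that $|h(z)-h(z')|\le\eps\rho(z,z')$.

We claim that $h(y)\ge\eps$. Otherwise some chain from $x$ to $y$ has defect
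less than $\eps$ and jumps of total $\rho$-length less than $1$. Label its
jumps $1,2,\dots$ in order of decreasing $\rho$-length. The jump labelled $n$
has $\rho$-length less than $1/n$. So the chain is fine, a contradiction.

Thus $g_h$ is a continuous perturbation of $g$ with $g_h-g$ nonconstant, and
$\dels g_h\subset\dels g$ on $\Omega$ by Proposition \ref{dom}(b). So (b)
fails. If $X$ is separable, Proposition \ref{flat} gives a nonconstant
continuous $k$ with $g_k^\sharp=g^\sharp$ on $D\times X$. Then
$\dels g_k=\dels g$ on $\Omega$, so (c) fails.

Finally, let $g$ be continuous and directionally Lipschitz on $D$. By
Proposition \ref{clarke}, $\del_Cg_h\subset\dels g=\del_Cg$ on $\Omega$. The
same proposition shows that $g_k$ is directionally Lipschitz on $D$, and hence
that $\del_Cg_k=\dels g_k=\dels g=\del_Cg$ on $\Omega$.
\end{proof}

\begin{example}[Separability is needed]\label{nonsep}
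Let $A\subset\R$ be compact, nowhere dense and of positive measure. For
$y\in L^\infty(A)$ put $I_y(t):=\int_{A\cap{]-\infty,t]}}y$. Let
\[
X:=\R\times L^\infty(A),\qquad
\Omega:=\{(t,y):\operatorname{ess\,inf}y>1\},\qquad g(t,y):=I_y(t).
\]
The set $\Omega$ is open and convex, and $g$ is locally Lipschitz.
Let $f(t,y)=I_y(t)+\kappa(t)$ with $\kappa$ locally Lipschitz. Since
$I_{y'}-I_y$ is $\|y'-y\|$-Lipschitz,
\begin{equation}\label{split}
f^0\bigl((t,y);(\tau,w)\bigr)=(I_y+\kappa)^0(t;\tau)+I_w(t).
\end{equation}
For $y\ge0$, we have $I_y^0(t;-1)=0$ because $A$ is closed and nowhere dense,
while $I_y^0(t;1)$ is nondecreasing in $y$. So the choice $\kappa=-I_1$ gives
$\del_Cf\subset\del_Cg$ on $\Omega$. Hence (b) fails.

Yet (c) holds. Let $f$ be a continuous perturbation with $\del f=\del g$ on
$\Omega$. Then $f-g$ is dominated. Locally, defects are bounded by a multiple
of the length, and by \eqref{split} they vanish on segments along which $t$ is
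constant. So $f-g=\kappa(t)$ with $\kappa$ locally Lipschitz.
Proposition \ref{comp}(a), used in both directions, and \eqref{split} give
\[
(I_y+\kappa)^0=I_y^0\quad\text{whenever }\operatorname{ess\,inf}y>1.
\]
It follows that $\kappa'=0$ off $A$. Taking the supremum over $t$ in the
direction $1$, we also get $\esssup_A(y+\kappa')=\esssup_Ay$.
Let $B\subset A$ have positive measure, and take $y=2+M1_B$ with
$M>2\|\kappa'\|_\infty$. The last equality becomes $\esssup_B\kappa'=0$.
As $B$ is arbitrary, $\kappa$ is constant.
\end{example}

In \cite{Las17} the function $f$ need only be continuous along segments.
The next theorem improves the sufficient condition in that setting.

\begin{theorem}[Determination under radial assumptions]\label{radial}
Let $\del$ be a subdifferential and $f$ be lsc, with
$\Omega\cap\dom f\ne\emptyset$ and $\del f\subset\del g$ on $\Omega$.
For a segment $x_t=a+tu$, $t\in[0,1]$, contained in $D$, put
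\[
T:=\{t<1:f(x_t)<+\infty\},\qquad
N:=\{t:\max\{g^\sharp(x_t;u),g^\sharp(x_t;-u)\}=+\infty\}.
\]
Assume that every $x\in\Omega\cap\dom\del f$ is joined to every other point
$y\in D\cap\dom f$ by a polygonal line in $D$ whose edges satisfy:

{\rm(i)} $t\mapsto g(x_t)$ is continuous, and
$f(x_t)=\liminf_{s\searrow t}f(x_s)$ for $t\in T$;

{\rm(ii)} there is a null set $E\subset T$ such that, for $t\in T\setminus E$,
$g$ is upper semismooth at $x_t$ in the direction $u$ and at least one of
$f^r(x_t;u)$, $f^r_+(x_t;u)$, $g^r(x_t;u)$ is finite;

{\rm(iii)} the set $\{(f-g)(x_t):t\in E\cap N\}$ is null.

\noindent Then $f=g+\mathrm{const}$ on $\Omega\cap\dom f$.
\end{theorem}

\begin{proof}
Consider an edge with $f(a)<+\infty$, and let $\psi(t):=(f-g)(x_t)$.
By \eqref{order}, Proposition \ref{comp}(a) and Proposition \ref{seg}, for all
but countably many $t\in T\setminus E$ we have
\[
f^r(x_t;u)\le f^r_+(x_t;u)\le g^\sharp(x_t;u)=g^\natural(x_t;u)\le g^r(x_t;u).
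\]
By (ii), some real number lies between the two ends of this chain. Hence
$D_+\psi(t)\le0$.

By Proposition \ref{seg}, $[0,1]\setminus N$ is a countable union of compact
intervals $J$ on which $g^\sharp(x_t;\pm u)$ is bounded above. The same bound
holds for $g^r(x_t;\pm u)$, and for $f^r(x_t;\pm u)$ where $f(x_t)$ is finite.
By Proposition \ref{mv1}, used in both directions, $\psi$ is either Lipschitz
or identically $+\infty$ on $J$. So $\psi(E\setminus N)$ is null, and
$\psi(E)$ is null by (iii). Proposition \ref{mv2} now gives
$\psi(1)\le\psi(0)$.

Following the edges in turn, we get $(f-g)(y)\le(f-g)(x)$ for all
$x\in\Omega\cap\dom\del f$ and $y\in D\cap\dom f$. Both sets are nonempty by
(S2). By Proposition \ref{dom}(a), $f\ge g+(f-g)(y)$ on $\Omega$ for each such
$y$. Hence $\Omega\cap\dom f\subset D$, and $f-g$ is constant on this set.
\end{proof}

\begin{remark}
(a) With a single edge and countable $E$, we recover
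\cite[Theorem 10]{Las17}. With $E=\emptyset$ we recover
\cite[Theorem 11]{Las17}. Indeed, where $g$ is strictly upper semismooth we
have $f^r\le g^r$, so the finiteness assumption gives $f^r<+\infty$, which
implies the condition on $f$ in (i).

(b) Condition (iii) holds whenever $E\cap N$ is countable, with no absolute
continuity assumed of $f$. It holds when $f$ and $g$ are ACG on the edge,
which is the setting of \cite{Las18}. It also holds when $f-g$ is H\"older of
exponent $s$ on the edge and $E\cap N$ has zero $s$-dimensional Hausdorff
measure.
\end{remark}

On the line, countability is necessary for the set of non-Lipschitz points,
while upper semismoothness is necessary only almost everywhere.

\begin{theorem}[Continuous functions of one variable]\label{line}
Let $\Omega\subset\R$ be an open interval on which $g$ is finite and
continuous, and let $\del=\del_C$. Let $N$ be the set of points of $\Omega$
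near which $g$ is not Lipschitz. Let {\rm(U)} be the condition that $g$ is
upper semismooth in both directions at almost every point of $\Omega$.

{\rm(a)} \eqref{det} holds for all lsc $f$ with $\Omega\cap\dom f\ne\emptyset$
if and only if $N$ is empty and {\rm(U)} holds.

{\rm(b)} \eqref{det} holds for all $f$ finite and continuous on $\Omega$ if
and only if $N$ is countable and {\rm(U)} holds. The same is true with
equality of subdifferentials in place of inclusion.
\end{theorem}

\begin{proof}
By Propositions \ref{seg} and \ref{mv1}, $N$ is the union of the relatively
closed sets $N^\pm:=\{x\in\Omega:g^\sharp(x;\pm1)=+\infty\}$.
Sufficiency follows from Proposition \ref{ex} and Theorem \ref{main} in case
(a), and from Theorem \ref{radial} in case (b). For necessity, let
$Z\subset\Omega$ be the set of points where $g$ is not directionally
Lipschitz.

\smallbreak
\textit{First step.} Let $p\notin\del_Cg(x)$ and $\gamma(s):=g(s)-ps$.
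If $x$ were a limit of local minimizers of $\gamma$, the definition of
$g^\uparrow$ would give $g^\uparrow(x;u)\ge pu$ for all $u$. So some compact
interval $J$ centred at $x$ contains no local minimizer of $\gamma$. Let $m$
maximize $\gamma$ on $J$. Then $\gamma$ is nondecreasing on $J$ to the left of
$m$ and nonincreasing to the right of $m$. Hence
$Z\cap\operatorname{int}J\subset\{m\}$. In particular, $\del_Cg(x)=\R$ at
every accumulation point $x\in\Omega$ of $Z$. This step applies to any
continuous function.

\smallbreak
\textit{Second step: necessity in {\rm(b)}.} Suppose the condition fails.
We construct a nonconstant continuous dominated function $h\ge0$. Up to the
symmetry $s\mapsto-s$, there are two cases.

If $N^+$ is uncountable, it carries a nonatomic probability measure. Let $h$
be its distribution function. It is nondecreasing and constant on admissible
segments directed to the right, so it is dominated.

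If $N$ is countable and (U) fails in the direction $1$, there is an interval
$[c,d]\subset\Omega\setminus N$ with $\Delta(c,d)>0$. Let $h(x)$ be the
integral of $g^\sharp(\cdot;1)-g^r(\cdot;1)$ over $[c,d]\cap{]-\infty,x]}$.
It is nondecreasing, and it is dominated because the defect is additive and
nonnegative.

Apply Proposition \ref{flat}, with $Q$ the set of isolated points of $Z$, and
put $f:=g_k$. By Proposition \ref{clarke}, $f$ and $g$ have the same set $Z$,
and $\del_Cf=\del_Cg$ off $Z$. The equality holds on $Q$ because $k$ is locally
constant there. It holds on $Z\setminus Q$ by the first step. Since $f-g$ is
not constant, determination fails even for equality.

\smallbreak
\textit{Third step: necessity in {\rm(a)}.} Condition (U) is necessary by (b).
Suppose $N\ne\emptyset$; by symmetry we may take $x\in N^+$. The function
$h:=1_{]x,+\infty[}$ is lsc and dominated. Put $f:=g_h$. Then
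$\del_Cf=\del_Cg$ on $\Omega\setminus\{x\}$. If $x\notin Z$, then
$\del_Cf(x)\subset\dels g(x)=\del_Cg(x)$.

Let now $x\in Z$ and $p\notin\del_Cg(x)$. Since $\del_Cg(x)$ is closed, there
is $p'>p$ outside it. In the first step applied to $p'$ we must have $m=x$.
So $s\mapsto g(s)-p's$ is nondecreasing on a left neighbourhood of $x$.
Since $z\to_fx$ forces $z\le x$ eventually, we get
$f^\uparrow(x;-1)\le-p'<-p$. Thus $p\notin\del_Cf(x)$.
In both cases $\del_Cf\subset\del_Cg$ on $\Omega$, and \eqref{det} fails.
\end{proof}

{\small
\begin{thebibliography}{99}\itemsep0pt

\bibitem{BM97} J.~M. Borwein, W.~B. Moors,
Essentially smooth Lipschitz functions,
\emph{J. Funct. Anal.} 149 (1997), 305--351.

\bibitem{BM98} J.~M. Borwein, W.~B. Moors,
Null sets and essentially smooth Lipschitz functions,
\emph{SIAM J. Optim.} 8 (1998), 309--323.

\bibitem{BMS99} J.~M. Borwein, W.~B. Moors, Y. Shao,
Subgradient representation of multifunctions,
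\emph{J. Austral. Math. Soc. Ser. B} 40 (1999).

\bibitem{BMW01} J.~M. Borwein, W.~B. Moors, X. Wang,
Generalized subdifferentials: a Baire categorical approach,
\emph{Trans. Amer. Math. Soc.} 353 (2001), 3875--3893.

\bibitem{FP15} A. Fathi, P. Pageault,
Aubry--Mather theory for homeomorphisms,
\emph{Ergodic Theory Dynam. Systems} 35 (2015).

\bibitem{IKZ26} M. Ivanov, M. Konstantinov, N. Zlateva,
Subdifferential determination of a primal lower regular function on a Banach
space, \emph{J. Convex Anal.} 33 (2026), 497--516.

\bibitem{JL14} F. Jules, M. Lassonde,
Subdifferential test for optimality,
\emph{J. Global Optim.} 59 (2014).

\bibitem{Las16} M. Lassonde,
Subderivative-subdifferential duality formula, arXiv:1611.04045.

\bibitem{Las17} M. Lassonde,
Upper semismooth functions and the subdifferential determination property,
arXiv:1703.03069.

\bibitem{Las18} M. Lassonde,
Links between functions and subdifferentials, arXiv:1802.06303.

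\bibitem{Mor65} J.-J. Moreau,
Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965), 273--299.

\bibitem{Roc70} R.~T. Rockafellar,
On the maximal monotonicity of subdifferential mappings,
\emph{Pacific J. Math.} 33 (1970), 209--216.

\bibitem{Roc80} R.~T. Rockafellar,
Generalized directional derivatives and subgradients of nonconvex functions,
\emph{Canad. J. Math.} 32 (1980), 257--280.

\bibitem{Roc82} R.~T. Rockafellar,
Favorable classes of Lipschitz-continuous functions in subgradient
optimization, in \emph{Progress in Nondifferentiable Optimization},
IIASA, Laxenburg, 1982.

\bibitem{Sak37} S. Saks, \emph{Theory of the Integral}, 2nd ed., Warsaw, 1937.

\bibitem{TZ05} L. Thibault, D. Zagrodny,
Enlarged inclusion of subdifferentials,
\emph{Canad. Math. Bull.} 48 (2005).

\bibitem{TZ10} L. Thibault, D. Zagrodny,
Subdifferential determination of essentially directionally smooth functions
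in Banach space, \emph{SIAM J. Optim.} 20 (2010).

\bibitem{Wis18} J. Wiseman,
The generalized recurrent set and strong chain recurrence, arXiv:1512.03365.

\end{thebibliography}}
\end{document}
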